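# Tikhonov regularization with oversmoothing penalties: a sharp criterion for the selection of a solution

Claude

*Autonomous unpublished manuscript*

**Key words:** Tikhonov regularization, oversmoothing, ℓ¹-regularization, non-injective operators, minimum-norm solutions

**MSC:** 65J20, 47A52

**Abstract**

If the forward operator has a null space, Tikhonov regularization picks a solution of minimal penalty. This rule is void when the penalty is infinite at every solution. We determine what replaces it for weighted $\ell^q$-penalties, $1\le q<2$, and operators whose null space is that of a localized projection. Let the penalty of the $n$-th truncation of the exact solution be $O(f(n))$, with $f$ nondecreasing and doubling. Suppose that $\sum_n (n/f(n))^{(2-q)/(3q-2)}=\infty$ if $q>1$, and that $\liminf f(n)/n=0$ if $q=1$. Then convergence modulo the null space forces coordinatewise convergence to one distinguished generalized solution. For $q=1$ this holds almost surely for independent atomless random weights. For every other such $f$ we construct a compact operator of this class for which the regularized solutions fail to converge, even with exact data. For localized, finitely smoothing operators on $\mathbb Z^d$ and solutions in $\ell^2$, the criterion reads $d\le2$ if $q=1$ and $d\le 4q/(2-q)^2$ if $q>1$. We also show that for $q=1$ no operator-independent real functional on $\ell^2$ singles out the limit, contrary to a conjecture of Gerth.

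## 1 Introduction

Consider a linear equation

$$Ax=y \tag{1}$$

with a bounded operator $A$ from a sequence space $X$ into a Banach space $Y$. It has a solution $x^\dagger$, and we are given $y^\delta$ with $\|y-y^\delta\|\le\delta$. A regularized solution $x_\alpha^\delta$ is a minimizer of

$$T_\alpha^\delta(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\mathcal R(x),\qquad \mathcal R(x)=\frac1q\sum_i r_i|x_i|^q, \tag{2}$$

where $\alpha>0$, $1\le q<2$ and $1\le r_i\le2$.

If $\mathcal R(x^\dagger)<\infty$, the basic convergence theorem of the field says that for $\alpha\to0$ and $\delta^2/\alpha\to0$ the regularized solutions approach the solutions of (1) with minimal penalty [17]. Injectivity is not needed. We ask for the counterpart of this theorem when the penalty is oversmoothing, that is, infinite at all solutions. Does the method still decide on one of them, and on which?

For operators with a localized null space, the answer depends on how fast the penalty diverges. Let $P_n$ be the cut-off projectors of Section 3 and suppose that

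$$\mathcal R(P_nx^\dagger)\le Cf(n),\qquad n\ge1. \tag{3}$$

Here $f$ is a *growth function*: $f:[1,\infty)\to[1,\infty)$ is nondecreasing and $f(2n)\le Cf(n)$. The decisive condition is

$$\liminf_{n\to\infty}\frac{f(n)}n=0\quad\text{if } q=1,\qquad\qquad \sum_{n=1}^\infty\Big(\frac n{f(n)}\Big)^{\frac{2-q}{3q-2}}=\infty\quad\text{if } 1<q<2. \tag{4}$$

Under (4), exactly one generalized solution cannot be improved by rapidly decaying elements of the null space. It is the limit of the method whenever the method converges modulo the null space. For $q=1$ ties occur already in finite dimensions, and we remove them by an arbitrarily small random perturbation of the weights. For every growth function violating (4), there are an operator and a solution for which these conclusions are false.

Section 2 reviews earlier work. In Section 3 we identify the possible limits. Sufficiency of (4) and a convergence rate are proved in Section 4, and necessity in Section 5. In Section 6 we specialize to solutions in $\ell^p$ and compare the limit with minimum-norm solutions.

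## 2 Literature survey: Gerth's conjecture

Natterer [15] showed that oversmoothing does no harm in Hilbert scales if $\|Ax\|$ is equivalent to a weaker norm of $x$. This was extended to nonlinear equations [9, 10] and to Banach space penalties [3, 13, 14]. These results rest on two-sided estimates of the same kind, which make the solution unique. Operators with a null space are treated in the recent work [12], but there the penalty is a power of the norm of $X$ and hence finite.

Our question was raised by Gerth [5, Assumption 3.3 and Lemma 3.5]. He assumed $\mathcal R(P_nx)\le f(n)\mathcal S(P_nx)$ for a weaker functional $\mathcal S$ with $\mathcal S(x^\dagger)<\infty$, the model being $\mathcal R=\|\cdot\|_{\ell^1}$ and $\mathcal S=\|\cdot\|_{\ell^2}$. He conjectured convergence to the solution with minimal $\mathcal S$-value, and noted that a further hypothesis seemed to be missing. The subsequent paper [6] treats diagonal operators. To our knowledge the question has remained open. We find that the missing hypothesis is a condition on $f$, while the functional $\mathcal S$ has to be given up.

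Several of our tools have models elsewhere. Localized matrices are standard in frame theory [8]. Commutator estimates give uniqueness slightly beyond finite energy for the $p$-harmonic equation [7]. For $q>1$, condition (4) has the form of the volume test for $\gamma$-parabolicity [11], with $\gamma=2q/(2-q)$. Our locally minimal solutions are ground states in the sense of lattice statistical mechanics. From that field we also take the idea of removing ties by monotonicity in random parameters [1], and the counterexample resembles chaotic size dependence [16]. The argument against $\mathcal S$ adapts one of Basu and Mitra [2].

## 3 Limit points of the regularized solutions

Let $I$ be a countably infinite index set with a pseudometric $\varrho$ whose balls are finite. Examples are a lattice, or a multiscale index set with $\varrho$ the difference of levels. Fix $o\in I$, put $|i|=\varrho(i,o)$, and let $P_n$ delete the coordinates with $|i|>n$. We write $q'$ for the exponent conjugate to $q$.

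A real sequence $x$ is *tempered* if

$$\|x\|_{(M)}^q:=\sum_i\max(1,|i|)^{-M}|x_i|^q<\infty$$

for some $M\ge1$. A sequence $h$ is *rapidly decreasing* if $\sum_i(1+|i|)^s|h_i|<\infty$ for all $s$. A matrix $K$ is *localized* if

$$\sup_i\sum_j(|K_{ij}|+|K_{ji}|)(1+\varrho(i,j))^s<\infty\qquad\text{for all } s.$$

Localized matrices form an algebra closed under transposition. By Schur's test they are bounded on every $\ell^p$, $1\le p\le\infty$.

**Assumption 3.1.**

a) *$X$ is a reflexive Banach space of real sequences on $I$ with continuous coordinates, $\ell^q\subset X$, and $P_nx\to x$ for all $x\in X$.*

b) *There is a bounded projection $Q$ on $X$ with a localized matrix and $\mathcal N(Q)=\mathcal N(A)$.*

c) *$x^\dagger$ is tempered.*

This assumption is in force from now on, except in Remark 6.1. By a), minimizers of (2) exist. Item c) follows from (3).

**Definition 3.1.** *A tempered sequence $x$ is locally minimal if*

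$$\sum_ir_i\big(|x_i+h_i|^q-|x_i|^q\big)\ge0\qquad\text{for all rapidly decreasing } h\in\mathcal N(A). \tag{5}$$

*It is a locally minimal solution if in addition $Qx=Qx^\dagger$.*

The series in (5) converges absolutely. For $x\in X$, the equation $Qx=Qx^\dagger$ is (1). Every regularized solution is locally minimal, since adding $h$ does not change the residual.

**Lemma 3.1 (certificates).** *A tempered $x$ is locally minimal if and only if there is a sequence $\omega$ with $Q^T\omega=\omega$ such that each $\omega_i$ is a subgradient of $r_i|\cdot|^q/q$ at $x_i$.*

*Proof.* If $\omega$ exists, the sum in (5) is at least $q\langle\omega,h\rangle=q\langle\omega,Qh\rangle=0$.

Conversely, assume (5). The vectors $(\mathrm{Id}-Q)e_j$ are admissible there, so it suffices to find subgradients such that $\omega$ annihilates all admissible $h$. For $q>1$, replace $h$ by $th$ and differentiate at $t=0$. For $q=1$, the right derivative

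$$\sum_{x_i\ne0}r_i\operatorname{sign}(x_i)h_i+\sum_{x_i=0}r_i|h_i|$$

is a continuous sublinear functional on $\ell^1$, nonnegative on the admissible subspace. By the Hahn–Banach theorem it dominates some $\omega\in\ell^\infty$ vanishing on that subspace. Testing with $\pm e_i$ shows that $\omega_i$ is a subgradient. □

We call $\omega$ a certificate of $x$. Since $\langle\omega,x\rangle$ may be infinite, we work with the weights

$$\varphi_i=\max\big(1,\varrho(i,k)/n\big)^{-M},\qquad k\in I,\ n\ge1.$$

They satisfy $\varphi_j/\varphi_i\le(1+\varrho(i,j)/n)^M$, and hence $|\varphi_i-\varphi_j|\le \frac Mn(1+\varrho(i,j))^M\min(\varphi_i,\varphi_j)$. For localized $K$ it follows that

$$\sum_j(|K_{ij}|+|K_{ji}|)\,|\varphi_i-\varphi_j|\le\frac Cn\varphi_i,\qquad \sum_i\varphi_i|(Kx)_i|^q\le C\sum_i\varphi_i|x_i|^q, \tag{6}$$

with $C$ independent of $k$ and $n$. If $Q^T\zeta=\zeta$, then

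$$\sum_i\varphi_iu_i\zeta_i=\sum_i\varphi_i(Qu)_i\zeta_i+\sum_{i,j}Q_{ij}(\varphi_j-\varphi_i)u_j\zeta_i. \tag{7}$$

All sums in (7) converge absolutely if $\sum\varphi_i|u_i|^q$ and $\sum\varphi_i|\zeta_i|^{q'}$ are finite. For $q=1$ the second condition is replaced by boundedness of $\zeta$.

**Lemma 3.2 (a priori bound).** *If $x$ is locally minimal and $\|x\|_{(M)}<\infty$, then*

$$\sum_i\varphi_i|x_i|^q\le C\sum_i\varphi_i|(Qx)_i|^q,$$

*where $C$ depends only on $Q$, $M$ and $q$.*

*Proof.* A certificate satisfies $x_i\omega_i\ge|x_i|^q$ and $|x_j\omega_i|\le2(|x_i|^q+|x_j|^q)$. Take $u=x$ and $\zeta=\omega$ in (7). By (6) there is $n_0$ such that for $n\ge n_0$

$$\frac12\sum_i\varphi_i|x_i|^q\le\sum_i\varphi_i(Qx)_i\omega_i. \tag{8}$$

Now use $|t\omega_i|\le\frac14|x_i|^q+C|t|^q$. For $n<n_0$, the weights differ from those for $n_0$ by a factor of at most $n_0^M$. □

We say that a sequence $(x^l)$ *converges modulo $\mathcal N(A)$* if $\|Q(x^l-x^\dagger)\|_{(M)}\to0$ for some $M$. We always take $M$ so large that also $\|x^\dagger\|_{(M)}<\infty$.

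**Theorem 3.1.** *Let $x^l\in\ell^q$ be locally minimal, for instance regularized solutions, and let them converge modulo $\mathcal N(A)$. Then $(x^l)$ is bounded in $\|\cdot\|_{(M)}$ and precompact in $\|\cdot\|_{(M+1)}$. Every limit point is a locally minimal solution.*

*Proof.* Boundedness follows from Lemma 3.2, and precompactness from the finiteness of balls. By (6), a limit point satisfies $Qx=Qx^\dagger$. Since $|x_i^l|\le C(1+|i|)^{M/q}$, inequality (5) passes to the limit by dominated convergence. □

Taking for $x^l$ a minimizer of $\mathcal R$ on $P_lx^\dagger+\mathcal N(A)$, we see that a locally minimal solution always exists.

Convergence modulo $\mathcal N(A)$ is the part of the problem that is already present for injective operators. The next lemma verifies it for finitely smoothing problems. Part b) is adapted to multiscale index sets.

**Lemma 3.3.** *Let $\delta\to0$ and $\alpha\to0$. The regularized solutions converge modulo $\mathcal N(A)$ in each of the following cases.*

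a) *$\|Qx\|_{(M)}\le C\|Ax\|$ for some $M$ and all $x\in X$.*

b) *$\delta^2=O(\alpha)$, and there are $a,b>0$ such that $\|P_nQx\|_{\ell^q}\le Ce^{bn}\|Ax\|$ and $\|A(x^\dagger-P_nx^\dagger)\|\le Ce^{-an}$ for all $x\in X$ and $n\ge1$.*

*Proof.* The minimizing property gives, for every $n$,

$$T_\alpha^\delta(x_\alpha^\delta)\le\tfrac12\big(\|A(x^\dagger-P_nx^\dagger)\|+\delta\big)^2+\alpha\mathcal R(P_nx^\dagger). \tag{9}$$

Hence $Ax_\alpha^\delta\to y$, which proves a).

For b), let $\mathcal R(P_nx^\dagger)\le Cn^{M_0}$ and $L=\log(1/\alpha)$. With $n=L/a$ in (9) we get $\|Ax_\alpha^\delta-y\|\le C\alpha^{1/3}$ and $\mathcal R(x_\alpha^\delta)\le CL^{M_0}$. Splitting at $n=L/(4b)$ gives

$$\|Q(x_\alpha^\delta-x^\dagger)\|_{(M)}\le C\alpha^{1/12}+CL^{(M_0-M)/q}+\|(\mathrm{Id}-P_n)Qx^\dagger\|_{(M)}.$$

This tends to zero for $M>M_0$. □

Convergence in $\ell^2$ requires more structure.

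**Assumption 3.2.** *$I=\mathbb Z^d\times\{1,\dots,\nu\}$, $\varrho$ is the maximum-norm distance of the lattice components, $X=\ell^2$, and $Y$ is a Hilbert space. For some $\beta\ge0$ and $D=\operatorname{diag}(\sigma_i)$ with $\sigma_i=(1+|i|)^{-\beta}$, the matrix $G=D^{-1}A^*AD^{-1}$ is localized and $\|DQx\|_{\ell^2}\le C\|Ax\|$ for all $x$.*

This is a localized form of Natterer's condition, modulo the null space. It implies the hypothesis of Lemma 3.3 a) for $M>d+\beta q$. An example with $\beta=0$ is convolution with a rapidly decreasing filter followed by downsampling, provided $AA^*$ is invertible. There $Q=A^*(AA^*)^{-1}A$ has a smooth matrix symbol.

**Lemma 3.4 (norm convergence).** *Under Assumption 3.2 there is $z$ with $\|z\|_{\ell^2}\le C\delta$ such that*

$$|(x_\alpha^\delta)_k|^q\le C\sum_i(1+\varrho(i,k))^{-d-1}\Big(|(Qx^\dagger)_i|^q+\frac{z_i^2}\alpha\Big),\qquad k\in I, \tag{10}$$

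*with $C$ independent of $x^\dagger$, $y^\delta$, $\alpha$ and the weights $r$. If $x^\dagger\in\ell^p$ with $q\le p\le2$, and $\delta^2/\alpha\to0$, then every coordinatewise convergent sequence of regularized solutions converges in $\ell^p$.*

*Proof.* Write $x=x_\alpha^\delta$. Since $\|Au\|\le C\|Du\|$ for all $u$, the sequence $z=D^{-1}A^*(y^\delta-y)$ has norm at most $C\delta$. Put

$$\tilde Q=DQD^{-1},\qquad G_1=G+(\mathrm{Id}-\tilde Q)^T(\mathrm{Id}-\tilde Q),\qquad e=DQ(x^\dagger-x).$$

The matrix $G_1$ is localized and coercive on $\ell^2$, and $G_1e=Ge$. By the optimality condition, $\omega=A^*(y^\delta-Ax)/\alpha$ is a certificate of $x$. Since $AQ=A$, we have $\alpha\omega=D(G_1e+z)$. Therefore

$$\sum_i\varphi_i(Qx)_i\omega_i=\sum_i\varphi_i(Qx^\dagger)_i\omega_i-\frac1\alpha\sum_i\varphi_ie_i(G_1e+z)_i.$$

Take $M=d+1$ and a fixed large $n$. By (6) and $|\varphi_i-\sqrt{\varphi_i\varphi_j}|\le|\varphi_i-\varphi_j|$,

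$$\sum_i\varphi_ie_i(G_1e)_i\ge\langle G_1\sqrt\varphi\,e,\sqrt\varphi\,e\rangle-\frac Cn\sum_i\varphi_ie_i^2\ge c\sum_i\varphi_ie_i^2$$

with $c>0$. Inserting this in (8) and applying Young's inequality gives

$$\sum_i\varphi_i|x_i|^q\le C\sum_i\varphi_i\big(|(Qx^\dagger)_i|^q+z_i^2/\alpha\big).$$

This implies (10), because $\varphi_k=1$. The right-hand side of (10) is a fixed element of $\ell^{p/q}$ plus a sequence of $\ell^1$-norm $O(\delta^2/\alpha)$. The last assertion follows. □

## 4 Selection and convergence rates under the growth condition

It remains to decide when there is only one locally minimal solution. For $1<q<2$ put

$$\gamma=\frac{2q}{2-q},\qquad\theta=\frac1{\gamma-1}=\frac{2-q}{3q-2},\qquad\text{so that}\qquad\frac12+\frac1{q'}+\frac1\gamma=1.$$

As $f$ is doubling, the series in (4) diverges if and only if $\sum_j(2^{j\gamma}/f(2^j))^\theta$ does. The same holds with $4^j$ in place of $2^j$.

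**Theorem 4.1.** *Let Assumption 3.1 hold, and let $x^\dagger$ satisfy (3) with a growth function $f$ that fulfills (4).*

a) *If $1<q<2$, there is exactly one locally minimal solution $x^*$.*

b) *If $q=1$, the locally minimal solutions have a common certificate and form a convex set. If the weights $r_i\in[1,2]$ are independent random variables without atoms, this set is almost surely a single point $x^*$.*

*Whenever $x^*$ is unique, every sequence of regularized solutions that converges modulo $\mathcal N(A)$ converges to $x^*$ in $\|\cdot\|_{(M)}$ for all large $M$.*

*Proof.* The last assertion follows from Theorem 3.1. Let $x,x'$ be locally minimal solutions with certificates $\omega,\omega'$, and put

$$u=x-x',\qquad\zeta=\omega-\omega',\qquad b_i=u_i\zeta_i\ge0,\qquad m_i=|x_i|+|x_i'|.$$

Denote by $\varphi^n$ the weight with center $o$ and scale $n$. Choose $M$ so large that $\|m\|_{(M)}<\infty$ and that $2^M$ exceeds the doubling constant of $f$. Lemma 3.2, (6), and summation of (3) over dyadic shells give

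$$\sum_i\varphi_i^nm_i^q\le C\sum_i\varphi^n_i|x_i^\dagger|^q\le Cf(n). \tag{11}$$

Since $Qu=0$, identity (7) becomes

$$\Phi(n):=\sum_i\varphi_i^nb_i=\sum_{i,j}Q_{ij}(\varphi_j^n-\varphi_i^n)u_j\zeta_i. \tag{12}$$

The function $\Phi$ is nondecreasing and tends to $\sum_i b_i$.

*Part a).* The function $J(t)=|t|^{q-1}\operatorname{sign}t$ satisfies

$$(q-1)|s-t|(|s|+|t|)^{q-2}\le|J(s)-J(t)|\le2|s-t|^{q-1}.$$

Since $q/\gamma=1-q/2$, this gives

$$|u_j|\le Cb_j^{1/2}m_j^{q/\gamma},\qquad|\zeta_i|\le Cb_i^{1/q'}. \tag{13}$$

Apply Hölder's inequality with exponents $2,\gamma,q'$, and then (6). For every $I'\subset I$ we obtain

$$\sum_{i,j\in I'}|Q_{ij}|\,|\varphi_j^n-\varphi_i^n|\,|u_j\zeta_i|\le\frac Cn\Big(\sum_{i\in I'}\varphi_i^nb_i\Big)^{1-1/\gamma}\Big(\sum_i\varphi_i^nm_i^q\Big)^{1/\gamma}. \tag{14}$$

Take $n\ge4$ and $I'=\{|i|\ge n/2\}$. On this set $\varphi^{n/4}\le\varphi^n/2$, so

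$$\sum_{i\in I'}\varphi_i^nb_i\le2\big(\Phi(n)-\Phi(n/4)\big).$$

A pair outside $I'\times I'$ contributes to (12) only if one of $|i|,|j|$ is below $n/2$ and the other is above $n$. Then $\varrho(i,j)>n/2$. The matrix $\varrho(i,j)^s|Q_{ij}|$ is localized for every $s>0$, and $|u_j\zeta_i|\le C(m_i^q+m_j^q)$. By (6) and (11), these pairs contribute at most $C_sn^{-s}f(n)$, which tends to zero for large $s$.

Suppose that $x\ne x'$. Then $\Phi(n)\ge\Phi(1)>0$, so this last contribution can be absorbed for large $n$, and

$$\Phi(n)\le C\big(\Phi(n)-\Phi(n/4)\big)^{1-1/\gamma}\big(f(n)/n^\gamma\big)^{1/\gamma}.$$

Raising this to the power $\gamma/(\gamma-1)=1+\theta$ yields

$$\Big(\frac{n^\gamma}{f(n)}\Big)^\theta\le C\,\frac{\Phi(n)-\Phi(n/4)}{\Phi(n)^{1+\theta}}\le C\int_{\Phi(n/4)}^{\Phi(n)}\frac{dt}{t^{1+\theta}}.$$

The right-hand side is summable over $n=4^j$. This contradicts (4).

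*Part b).* Now $|\zeta_i|\le4$, so (6), (11) and (12) give $|\Phi(n)|\le Cf(n)/n$. By (4), $\sum_i b_i=0$. Each

$$b_i=(r_i|x_i|-x_i\omega_i')+(r_i|x_i'|-x_i'\omega_i)$$

is a sum of two nonnegative terms, and both must vanish. Thus $\omega$ is a certificate of every locally minimal solution. By Lemma 3.1 these solutions form a convex set, and $x_ix_i'\ge0$ for all $i$. It remains to show that each $|x_j|$ is almost surely unique.

Let $x$ and $x'$ be locally minimal solutions for weights $r$ and $r'$ that differ only at $j$. Then (11) and (12) remain valid, and $b_i\ge0$ for $i\ne j$. Again $\sum_i b_i=0$, and therefore

$$0\ge b_j\ge(r_j-r_j')(|x_j|-|x_j'|).$$

So, with the other weights fixed, the set of possible values of $|x_j|$ depends monotonically on $r_j$. The values of $r_j$ at which it has more than one element give pairwise disjoint open intervals. There are only countably many of them.

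Fubini's theorem finishes the proof once the exceptional event is known to be measurable. For fixed large $M$ and $\varepsilon>0$, consider the weights that admit two locally minimal solutions of finite $\|\cdot\|_{(M)}$-norm with $|x_j|-|x_j'|\ge\varepsilon$. The bound of Lemma 3.2 is uniform in $r$, so the compactness argument of Theorem 3.1 shows that this set is closed in $[1,2]^I$. The exceptional event is a countable union of such sets. □

The same estimates give a rate. We do not claim that its exponent is optimal.

**Corollary 4.1.** *Let $1<q<2$, let (3) hold with $f(n)=n^s$, $0\le s<\gamma$, and let $M>\max(s,1)$. If $\varepsilon:=\|Q(x_\alpha^\delta-x^\dagger)\|_{(M)}\le1$, then*

$$\|x_\alpha^\delta-x^*\|_{(M)}\le C\varepsilon^{\frac{q(\gamma-s)}{2(M+\gamma-s)}}.$$

*If the hypothesis of Lemma 3.3 a) holds with this $M$, then $\varepsilon=O(\delta)$ for every parameter choice with $\|Ax_\alpha^\delta-y^\delta\|=O(\delta)$.*

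*Proof.* The construction after Theorem 3.1 shows that $\|x^*\|_{(M)}<\infty$. Use the notation above with $x=x_\alpha^\delta$ and $x'=x^*$. Since $\varphi^n\le n^M\varphi^1$, we have $\sum\varphi^n_i|(Qu)_i|^q\le n^M\varepsilon^q$. Lemma 3.2 then gives $\sum\varphi^n_im_i^q\le C(n^s+n^M\varepsilon^q)$. From (7), (13), (14) and Young's inequality,

$$\Phi(1)\le\Phi(n)\le C(n^M\varepsilon^q+n^{s-\gamma}).$$

By (13) and Hölder's inequality, $\|u\|_{(M)}\le C\Phi(1)^{1/2}$. It remains to minimize over $n\ge1$. □

## 5 Divergence when the growth condition fails

**Theorem 5.1.** *Let $1\le q<2$, let $f$ be a growth function that violates (4), and let $\beta\ge0$. For every sufficiently large $d$ there are an operator $A$ satisfying Assumptions 3.1 and 3.2, an element $x^\dagger\in\ell^2$ satisfying (3), a sequence $\alpha_l\to0$ and a number $\varepsilon_0>0$ with the following property. For exact data and all weights with $\sum_i(r_i-1)\le\varepsilon_0$, the coordinate $(x^0_{\alpha_l})_o$ does not converge, whichever minimizers are chosen.*

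*If $f(n)=n^s$ and $q<p\le2$, then every $d$ with $d(1-q/p)>s$ is large enough, and $x^\dagger\in\ell^p$.*

The operator is compact if $\beta>0$. The theorem covers the unweighted penalty, and also independent weights uniformly distributed on sufficiently short intervals $[1,1+\varepsilon_i]$. By Lemma 3.3 and Theorem 3.1, the uniqueness assertions in both parts of Theorem 4.1 therefore fail.

The null space will be parametrized by functions $w$ on $\mathbb Z^d$, in such a way that the penalty keeps $w$ nearly constant. The signs of $x^\dagger$ on remote shells then push this constant up and down in turn.

**The profiles.** Let $S_0=\{0\}$ and $S_j=\{k\in\mathbb Z^d:2^{j-1}\le|k|<2^j\}$. We define positive functions $g$ and $v$ that are constant on each shell.

For $q=1$ we have $f(n)\ge n/C$. Put $f_j=2^j$, and $g=v=2^{j(1-d)}$ on $S_j$.

For $q>1$ put

$$f_j=\inf_{l\ge j}2^{j-l}f(2^l),\qquad a_j=\Big(\frac{2^{j\gamma}}{f_j}\Big)^\theta=\sup_{l\ge j}2^{j-l}\Big(\frac{2^{l\gamma}}{f(2^l)}\Big)^\theta.$$

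Since (4) fails, $\sum_j a_j<\infty$. Moreover $0<f_j\le f(2^j)$ and $2f_j\le f_{j+1}\le Cf_j$. On $S_j$ let

$$g=(2^{-jd}f_j)^{1/q},\qquad v=g\,(a_j/f_j)^{1/2}.$$

Direct computation gives, on $S_j$,

$$2^{jd}g^{q-2}v^2=a_j,\qquad 2^{j(1-d/q)}v^{-1}=a_j^{1/q'},\qquad 2^{jd}g^{q-1}v=\big(f_j^{1-\theta}2^{j\gamma\theta}\big)^{1/2}. \tag{15}$$

In both cases $v/g$ is bounded, the ratios of $v$ at neighboring sites are bounded, and $|S_j|g^{q-1}v$ is bounded away from zero. Also $\sum_{|k|\le n}g_k^q\le Cf(n)$. We fix $d\ge2$ so large that $g\in\ell^2$. If $f(n)=n^s$ and $d(1-q/p)>s$, then $g\in\ell^p$.

For $w:\mathbb Z^d\to\mathbb R$ let $\bar w_j$ be its mean over $S_j$, and put

$$(\nabla w)_k=(w_k-w_{k+e_1},\dots,w_k-w_{k+e_d}),\qquad E(w)=\frac1q\sum_kv_k^q\,\|(\nabla w)_k\|_q^q.$$

The discrete Poincaré inequality on the cube $\{|k|<2^j\}$ gives

$$|\bar w_j-\bar w_{j-1}|\le C2^{j(1-d)}\sum_{|k|<2^j}\|(\nabla w)_k\|_1.$$

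Summing over $j$ we obtain

$$\sum_{j\ge1}|\bar w_j-\bar w_{j-1}|\le C\sum_{j\ge0}2^{j(1-d)}\sum_{k\in S_j}\|(\nabla w)_k\|_1\le C_0E(w)^{1/q}. \tag{16}$$

For $q=1$ the last step is the definition of $v$. For $q>1$ it follows from Hölder's inequality, the second identity in (15), and $\sum_j a_j<\infty$.

**The operator.** Let $c>0$ be a small constant, to be fixed in Lemma 5.1, and put

$$\lambda_k=\frac{c}{2|S_j|g_k^{q-1}v_k},\qquad k\in S_j.$$

For small $c$ all $\lambda_k$ are at most $1$. Let $I=\mathbb Z^d\times\{1,\dots,d+4\}$ and $o=(0,1)$, and define

$$(Bw)_k=v_k\big(w_k,\ w_k,\ \lambda_kw_k,\ \lambda_kw_k,\ (\nabla w)_k\big)\in\mathbb R^{d+4}$$

on $W=\{w:\sigma vw\in\ell^2\}$, where $\sigma_k=(1+|k|)^{-\beta}$.

The matrix $\tilde B:u\mapsto DB(u/(\sigma v))$ is banded, has bounded entries, and satisfies $\|\tilde Bu\|\ge\|u\|$. A Neumann series shows that the entries of $(\tilde B^T\tilde B)^{-1}$ decay exponentially. Hence the orthogonal projection $\Pi=\mathrm{Id}-\tilde B(\tilde B^T\tilde B)^{-1}\tilde B^T$ is localized. We set

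$$A=\Pi D:\ell^2\to\ell^2,\qquad Q=D^{-1}\Pi D.$$

Then $A$ satisfies Assumptions 3.1 and 3.2 with $G=\Pi$, and

$$\|Ax\|=\min_{w\in W}\|D(x-Bw)\|. \tag{17}$$

**The solutions.** For a pattern $\pi=(\pi_j)_{j\ge0}$ with entries in $\{0,\pm1\}$ and $k\in S_j$, let

$$x_k^\pi=\begin{cases}g_k\,(1,-1,\ 1,-1,\ 0,\dots,0)&\text{if }\pi_j=0,\\ g_k\,(1,-1,-\pi_j,-\pi_j,\ 0,\dots,0)&\text{if }\pi_j\ne0.\end{cases}$$

Every $x^\pi$ lies in $\ell^2$ and satisfies (3). By (10), the regularized solutions for exact data $Ax^\pi$ are bounded in $\ell^\infty$ by a constant $C_1$ independent of $\pi$, $\alpha$ and $r$.

Call $\pi$ *admissible* if it has finite support, all its partial sums lie in $\{0,\pm1\}$, and $\kappa:=\sum_j\pi_j$ is $\pm1$. Put

$$V_\alpha^\pi(x)=\frac1{2\alpha}\|A(x-x^\pi)\|^2+\frac1q\sum_i|x_i|^q.$$

**Lemma 5.1.** *If $c$ is small enough, there are $\eta,c_0>0$ such that the following holds for every admissible $\pi$ and all $\alpha$ below some $\alpha(\pi)>0$. If $\|x\|_{\ell^\infty}\le C_1$ and $V_\alpha^\pi(x)\le\min V_\alpha^\pi+\eta$, then $\kappa(x_o-g_0)\ge c_0$.*

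*Proof.* *Step 1: elimination of $x$.* With $\tau_i=\alpha/\sigma_i^2$, let

$$H_i(t)=\min_{s\in\mathbb R}\Big(\frac{(s-t)^2}{2\tau_i}+\frac{|s|^q}q\Big).$$

This function depends only on the lattice site of $i$. It is even and convex, satisfies $0\le H_i(t)\le t^2/(2\tau_i)$, and tends to $|t|^q/q$ locally uniformly as $\alpha\to0$. For $w\in W$ define

$$\Psi_\alpha(w)=\sum_i\big[H_i(x_i^\pi+(Bw)_i)-H_i(x_i^\pi)\big].$$

By (17), $\min V_\alpha^\pi=\inf\Psi_\alpha+\sum_i H_i(x_i^\pi)$. If $x$ is as in the lemma and $w$ attains the minimum in (17) for $x-x^\pi$, it follows that

$$\Psi_\alpha(w)\le\inf\Psi_\alpha+\eta. \tag{18}$$

*Step 2: upper bound.* We claim that there is $\mu\ge1$, independent of $c$ and $\pi$, such that

$$\limsup_{\alpha\to0}\ \inf\Psi_\alpha\le-c\xi+\mu\xi^2\qquad\text{for }0<\xi\le\inf_k\frac{g_k}{2v_k}. \tag{19}$$

Let $q>1$, and take the constant function $w=\kappa\xi$. Its gradient components vanish. On $[0,\infty)$, $H_i'$ is the inverse of the convex function $z\mapsto z^{1/(q-1)}+\tau_iz$. It is therefore concave, and $H_i''(t)\le H_i'(t)/t\le t^{q-2}$.

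Expand the first four components at each site to first order. By (15), the remainders add up to at most $4\xi^2\sum_kg_k^{q-2}v_k^2\le\mu\xi^2$. The linear terms cancel in every pair with entries $(g_k,-g_k)$. Finitely many pairs remain, and as $\alpha\to0$ their linear terms tend to

$$-\sum_j\pi_j\sum_{k\in S_j}2g_k^{q-1}\lambda_kv_k\,\kappa\xi=-c\xi.$$

Let $q=1$. Then $H_i(t)=|t|-\tau_i/2$ for $|t|\ge\tau_i$. Let $j$ be the largest integer with $\alpha2^{2\beta j}\le\frac12 2^{j(1-d)}$, so that $j\to\infty$ as $\alpha\to0$. Take

$$w_k=\kappa\xi\min\big(1,(2-2^{1-j}|k|)_+\big).$$

On the support of $w$ we have $\tau\le g/2$, so the first four components stay in the range where $H_i$ is affine. For small $\alpha$ they contribute exactly $-c\xi$. The gradient components vanish unless $2^{j-1}\le|k|\le2^j$. There they are $O(2^{-jd})$, while $\tau\ge2^{j(1-d)}/C$. They contribute at most $C2^{jd}2^{-2jd}2^{j(d-1)}=C2^{-j}$. This proves (19).

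*Step 3: choice of constants.* The quantity $\sup_{t\ge0}(2C_0ct^{1/q}-t)$ is $O(c^{q'})=o(c^2)$ if $1<q<2$. If $q=1$, it is zero for small $c$. Fix $c$ so small that this quantity is at most $\eta:=c^2/(16\mu)$, that all $\lambda_k\le1$, and that $\xi=c/(2\mu)$ is allowed in (19). The right-hand side of (19) is then $-4\eta$. Put $c_0=v_0\eta/c$.

*Step 4: lower bound.* Suppose that the assertion fails for elements $x^\alpha$ along a sequence $\alpha\to0$, and let $w^\alpha$ be as in Step 1. By (9), $\alpha V_\alpha^\pi(x^\alpha)\to0$, so $x^\alpha-x^\pi-Bw^\alpha\to0$ coordinatewise. The $x^\alpha$ are bounded in $\ell^\infty$. Along a subsequence, $w^\alpha$ therefore converges coordinatewise to some $w$, and $\kappa v_0w_0\le c_0$.

In $\Psi_\alpha(w^\alpha)$, each pair with entries $(g_k,-g_k)$ contributes a nonnegative amount, by convexity. By Fatou's lemma, the gradient components contribute at least $E(w)$ in the limit. Each of the finitely many remaining pairs contributes in the limit at least $-2\pi_jg_k^{q-1}\lambda_kv_kw_k$, again by convexity. With (18) and (19) we obtain

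$$E(w)-c\sum_j\pi_j\bar w_j\le-3\eta.$$

In particular $E(w)<\infty$. The tail sums of $\pi$ have modulus at most $2$, so summation by parts and (16) give

$$\Big|\sum_j\pi_j\bar w_j-\kappa w_0\Big|\le2C_0E(w)^{1/q}.$$

Hence $c\kappa w_0\ge3\eta+E(w)-2C_0cE(w)^{1/q}\ge2\eta$. This means $\kappa v_0w_0\ge2c_0$, a contradiction. □

*Proof of Theorem 5.1.* Let $\pi^1$ have a single nonzero entry, equal to $1$. Given an admissible $\pi^l$ with sum $(-1)^{l+1}$, choose $\alpha_l<\min(\alpha(\pi^l),1/l)$. Then form $\pi^{l+1}$ by appending two entries $(-1)^l$ beyond the support of $\pi^l$. Let $\pi$ be the limit pattern and $x^\dagger=x^\pi$. Since $g\in\ell^2$, the new entries can be placed so far out that

$$\|x^\dagger-x^{\pi^l}\|_{\ell^2}\le\varepsilon_0\alpha_l\qquad\text{for all } l,$$

where $\varepsilon_0\in(0,1)$ is prescribed.

Let $x$ minimize (2) with parameter $\alpha_l$, data $Ax^\dagger$ and weights $r$, and let $x'$ minimize $V_{\alpha_l}^{\pi^l}$. Comparison with zero shows that both residuals are bounded, uniformly in $l$ and in the patterns. Exchanging $x^\dagger$ and $x^{\pi^l}$ therefore changes the fidelity term divided by $\alpha_l$ by at most $C\varepsilon_0$, both at $x$ and at $x'$. Since $r_i\ge1$, the minimizing property of $x$ gives

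$$V_{\alpha_l}^{\pi^l}(x)\le V_{\alpha_l}^{\pi^l}(x')+2C\varepsilon_0+\sum_i(r_i-1)|x_i'|^q\le\min V_{\alpha_l}^{\pi^l}+(2C+C_1^q)\varepsilon_0.$$

For small $\varepsilon_0$, Lemma 5.1 yields $(-1)^{l+1}(x_o-g_0)\ge c_0$ for all $l$. □

The $\alpha_l$ may be taken from any prescribed set accumulating at zero. So for each a priori rule $\alpha(\delta)\to0$ there is a solution on which it fails.

## 6 Comparison with minimum-norm solutions

We first return to solutions in $\ell^p$. The case $q=1$, $p=2$ is the one proposed in [5].

**Corollary 6.1.** *Let $1\le q<p\le2$ and $d\in\mathbb N$. The following are equivalent.*

i) *$d\big(1-\frac1p\big)\le1$ if $q=1$, and $d\big(\frac1q-\frac1p\big)\le\frac2{2-q}$ if $q>1$.*

ii) *For every operator satisfying Assumptions 3.1 and 3.2 on $\mathbb Z^d$ and every $x^\dagger\in\ell^p$, there is a solution $x^*$ of (1) such that $\|x_\alpha^\delta-x^*\|_{\ell^p}\to0$ whenever $\alpha\to0$ and $\delta^2/\alpha\to0$. For $q>1$ this is meant for all weights. For $q=1$ it is meant almost surely, for all independent weights without atoms.*

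*Proof.* By Hölder's inequality and the density of finitely supported sequences, $\mathcal R(P_nx^\dagger)=o(n^{d(1-q/p)})$. Assume i). If $q>1$, then (3) and (4) hold with $f(n)=n^\gamma$. If $q=1$, they hold with the growth function

$$f(n)=1+\sup_{t\ge1}\min(1,n/t)\|P_tx^\dagger\|_{\ell^1}=o(n).$$

Now Lemma 3.3, Theorem 4.1 and Lemma 3.4 give ii).

If i) fails, apply Theorem 5.1 to $f(n)=n^s$. Take $s=1$ if $q=1$, and $\gamma<s<d(1-q/p)$ otherwise. □

| | $\mathcal R(x^\dagger)<\infty$ | oversmoothing, $q=1$ | oversmoothing, $1<q<2$ |
|---|---|---|---|
| limit points | minimal penalty | locally minimal | locally minimal |
| admissible growth $f(n)=n^s$ | $s=0$ | $s<1$ | $s\le\frac{2q}{2-q}$ |
| admissible $d$ in $\ell^2$ | all | $d\le2$ | $d\le\frac{4q}{(2-q)^2}$ |

Table 1: Classical and oversmoothing selection under Assumptions 3.1 and 3.2. The thresholds jump at $q=1$.

The limit is thus described by a local variational principle. It cannot be described by a global one that is independent of the operator, even if no regularity at all is required of the functional.

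**Theorem 6.1.** *Let $\mathcal R=\|\cdot\|_{\ell^1}$ on $\ell^2(\mathbb Z)$. There is no function $\mathcal S:\ell^2\to\mathbb R$ with the following property. Whenever $A$ is a localized orthogonal projection, (1) has no solution in $\ell^1$, and $x_\alpha^0\to x^*$ in $\ell^2$ as $\alpha\to0$, then $\mathcal S(x^*)<\mathcal S(x)$ for every other solution $x$.*

*Proof.* Suppose that $\mathcal S$ exists. By Theorem 3.1 and Lemmas 3.3 and 3.4, the method converges in $\ell^2$ whenever the locally minimal solution is unique. For $x\in\ell^2\setminus\ell^1$ this gives two rules.

1. If $h\in\ell^2$ is nonzero and its support is disjoint from that of $x$, then $\mathcal S(x)<\mathcal S(x+h)$. Indeed, let $A$ delete the coordinates in the support of $h$. The only locally minimal solution is $x$.

2. Let $h,h'$ have finite support, let the supports of $x,h,h'$ be pairwise disjoint, and let $\|h\|_{\ell^1}<\|h'\|_{\ell^1}$. Then $\mathcal S(x+h)<\mathcal S(x+h')$. Indeed, let $\mathcal N(A)$ be spanned by $h-h'$. Among the solutions $x+th+(1-t)h'$, only the one with $t=1$ is locally minimal.

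We now argue as in [2]. For $s\in(0,1)$, let $x^s=\sum e_k/k$, where the sum runs over those $k\ge1$ for which the fractional part of $k\sqrt2$ is less than $s$. By equidistribution, $x^s$ and $x^t-x^s$ lie in $\ell^2\setminus\ell^1$ whenever $s<t$. Let $h'$ be a finite part of $x^t-x^s$ with $\|h'\|_{\ell^1}>1$. The two rules give

$$\mathcal S(x^s)<\mathcal S(x^s+e_0)<\mathcal S(x^s+h')<\mathcal S(x^t).$$

So the intervals $(\mathcal S(x^s),\mathcal S(x^s+e_0))$, $0<s<1$, are nonempty and pairwise disjoint. There cannot be uncountably many such intervals in $\mathbb R$. □

**Remark 6.1.** *Some hypothesis on the null space is needed in Theorem 4.1. Let $X=\ell^2$, let $Y$ be a Hilbert space, and let $\mathcal N(A)\ne\{0\}$ meet $\ell^q$ only in zero. By the classical stability and convergence theorems [4, 17], $x_\alpha^0$ is then unique, depends continuously on the data, and tends to $z$ for data $Az$ with $z\in\ell^q$. Hence, for $h\in\mathcal N(A)$ and $l\in\mathbb N$, the set*

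$$\{x^\dagger:\ \|x_\alpha^0-x^\dagger-h\|_{\ell^2}<1/l\ \text{ for some }\alpha<1/l\}$$

*is open and contains the dense set $\ell^q-h$. Let $h$ run through a countable dense subset of $\mathcal N(A)$. Baire's theorem shows that for a residual set of $x^\dagger$, every solution of (1) is a limit point of $x_\alpha^0$ as $\alpha\to0$.*
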